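# SEPARATING ANY SUPERCLASS OF THE 2-PARTITION INEQUALITIES IS AS HARD AS A LATTICE APPROXIMATION PROBLEM

Claude

*Autonomous unpublished manuscript*

The 2-partition inequalities of Grötschel and Wakabayashi are among the most useful cutting planes for the clique partitioning problem. We prove that it is strongly $\mathcal{NP}$-complete to decide whether a given point violates one of them. This leaves open the remedy that works for the clique inequalities of the stable set polytope, namely to separate a larger class of valid inequalities. Our main result is that no such class can be separated in polynomial time, unless the gap version of the closest vector problem in dimension $r$, with factor $10\sqrt r$, can be solved in polynomial time. Under the same proviso, there is no polynomial algorithm for clique partitioning with weights $\pm1$, even on instances whose optimum value equals the bound given by the 2-partition inequalities. The result on superclasses also holds for the pure hypermetric inequalities of the cut polytope. A reduction of our kind from an $\mathcal{NP}$-complete problem, in place of the lattice problem, would imply $\mathcal{NP}=\text{co-}\mathcal{NP}$.

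*Key words:* Polyhedral combinatorics, clique partitioning, separation, hypermetric inequalities, lattices.

## 1. Introduction and notation

This paper asks whether the strength of the 2-partition inequalities of [14] can be obtained in polynomial time, either by separating them or by separating some other valid inequalities that imply them. Section 2 states the two problems and reviews earlier work. Section 3 turns quadratic 0/1 programs into clique partitioning instances. In Section 4 we show that the first problem is $\mathcal{NP}$-hard. Section 5 contains the main result, a reduction of an approximate closest vector problem to the second. Section 6 discusses its consequences and limits.

We write $K_n=(V_n,E_n)$ for the complete graph on $n$ nodes. For disjoint node sets $S$ and $T$, the set $E_n(S)$ consists of the edges inside $S$, and $[S:T]$ of the edges between $S$ and $T$. For $F\subseteq E_n$ we put $x(F):=\sum_{e\in F}x_e$.

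The *incidence vector* of a partition of $V_n$ has $x_{uv}=1$ if $u$ and $v$ lie in the same class, and $x_{uv}=0$ otherwise. The convex hull of these vectors is the *clique partitioning polytope* $\mathcal P_n$. The *clique partitioning problem* (CPP) is to minimize a linear function $w^{\mathrm T}x$ over $\mathcal P_n$. The partitions with at most two classes span a polytope $\mathcal C_n\subseteq\mathcal P_n$. The map $x\mapsto\mathbf 1-x$ takes $\mathcal C_n$ to the cut polytope, so $\mathcal C_n$ is full-dimensional [8].

For a vector $b$ we write $\sigma(b)$ for the sum of its entries and $\|b\|$ for its Euclidean norm. A *linear form* has no constant term. A nonsingular $r\times r$ matrix $B$ generates the *lattice* $L=B\mathbb Z^r$, whose *dual* is $L^*=\{v\mid B^{\mathrm T}v\in\mathbb Z^r\}$. All algorithms are deterministic.

## 2. The separation problem

For disjoint nonempty sets $S,T\subseteq V_n$, the *2-partition inequality* is

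$$x([S:T])-x(E_n(S))-x(E_n(T))\le\min\{|S|,|T|\}.\tag{2.1}$$

Grötschel and Wakabayashi [14] proved that it is valid for $\mathcal P_n$ and defines a facet exactly when $|S|\ne|T|$. The case $|S|=1$, $|T|=2$ gives the triangle inequalities. We call (2.1) *balanced* if $|S|$ and $|T|$ differ by at most one.

In the experiments of [13], triangle and 2-partition inequalities very often sufficed to solve the CPP. Violated 2-partition inequalities had to be found heuristically, and the final section of [14] leaves their exact separation open:

**(S1)** Given a rational $x\in[0,1]^{E_n}$, find a 2-partition inequality violated by $x$, or assert that there is none.

Heuristics for (S1) are still being developed; see Sørensen [20]. The hardness results known to us concern subclasses with a prescribed size: $|S|$ is prescribed in the work of Oosten, Rutten and Spieksma [17], and the number of nodes of a balanced inequality in that of Avis and Grishukhin [2]. We show in Theorem 4.1 that (S1) itself is strongly $\mathcal{NP}$-hard.

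This does not settle the matter for a cutting plane algorithm, because a larger class may be easier to separate than a smaller one. The clique inequalities of the stable set polytope are $\mathcal{NP}$-hard to separate. Yet they belong to the orthonormal representation inequalities, which can be separated to any precision in polynomial time. This is how Grötschel, Lovász and Schrijver [12] solved the stable set problem in perfect graphs. For $\mathcal P_n$, the 2-chorded odd cycle inequalities of [14] were also handled by enlarging the class; see Müller [16] and Caprara and Fischetti [5]. We therefore study the following, much weaker, task.

**(S2)** Given a rational $x\in[0,1]^{E_n}$, either find *any* inequality that is valid for $\mathcal C_n$ and violated by $x$, or correctly assert that $x$ satisfies all balanced 2-partition inequalities.

Every inequality valid for $\mathcal P_n$ is valid for $\mathcal C_n$. Hence (S2) is solved by a separation algorithm for any class of valid inequalities that contains, or merely implies, the 2-partition inequalities. We reduce the following problem to (S2).

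**(CV)** Given a nonsingular $B\in\mathbb Z^{r\times r}$ with $r\ge3$, a vector $t\in\mathbb Z^r$ and a positive integer $\rho$, distinguish the *close* case $\operatorname{dist}(t,B\mathbb Z^r)\le\rho$ from the *far* case $\operatorname{dist}(t,B\mathbb Z^r)>10\sqrt r\,\rho$.

This is the problem GapCVP with factor $10\sqrt r$. It is at least as hard as the gap shortest vector problem with the same factor [11]. The polynomial algorithms known to us achieve only nearly exponential factors, and lattice-based cryptography assumes hardness even for larger polynomial factors [18].

The closest earlier result in spirit is Del Pia's theorem [6] that 0/1 programming over polytopes of Chvátal rank one is as hard as lattice problems. There the polytope is part of the input. Here the system of inequalities is fixed and has coefficients $0,\pm1$, so the lattice must be encoded in the objective function. Lower bounds for linear and semidefinite extended formulations [9, 15] use inequalities related to (2.1). They do not exclude a separation algorithm, as the matching polytope shows [19].

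Our proof borrows two ideas. Averaging over a Gaussian distribution on the dual lattice comes from Banaszczyk [3] and from Aharonov and Regev [1]. Binary expansion followed by rounding, which keeps our coefficients small, is familiar from modulus reduction in cryptography [4].

## 3. The 2-partition relaxation and quadratic functions

For $x\in\mathbb R^{E_n}$, let $X$ be the symmetric matrix with off-diagonal entries $x_{uv}$ and unit diagonal. Let $b$ equal $1$ on $T$, $-1$ on $S$ and $0$ elsewhere. Then $b^{\mathrm T}Xb$ is $|S|+|T|$ minus twice the left-hand side of (2.1). So (2.1) is equivalent to

$$b^{\mathrm T}Xb\ge|\sigma(b)|.\tag{3.1}$$

With $d:=\mathbf 1-x$, the balanced inequalities become

$$\sum_{uv\in E_n}b_ub_vd_{uv}\le0\qquad\text{for } b\in\{0,\pm1\}^{V_n},\ |\sigma(b)|\le1.\tag{3.2}$$

Those with $|\sigma(b)|=1$ are the *pure hypermetric inequalities* [8]. Together with the bounds $0\le x_e\le1$ they imply those with $\sigma(b)=0$; see the proof of Theorem 4.1 in [14]. We set

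$$\mathcal Q_n:=\{x\in[0,1]^{E_n}\mid \mathbf 1-x\text{ satisfies (3.2)}\},$$

so that $\mathcal C_n\subseteq\mathcal P_n\subseteq\mathcal Q_n$.

Let $\mathcal F_N$ be the space of functions on $\{0,1\}^N$ spanned by the variables $y_0,\dots,y_{N-1}$ and their pairwise products. In this space $y_j^2=y_j$. For a positive integer $H$, we call a linear map $\mu:\mathcal F_N\to\mathbb R$ *$H$-admissible* if

$$\mu(\ell^2)\ge|\mu(\ell)|\tag{3.3}$$

for every linear form $\ell$ with integer coefficients of absolute value at most $H$. The forms $y_i+y_j$ and $y_j-y_i$ show that

$$0\le\mu(y_iy_j)\le\mu(y_i).\tag{3.4}$$

The next theorem allows us to argue with admissible maps in place of points of $\mathcal Q_n$.

**Theorem 3.1** (Transfer Theorem). *Let $\varphi\in\mathcal F_N$ have integer coefficients, and let $H$ be a positive integer. In time polynomial in $N$, $H$ and the largest absolute value of a coefficient of $\varphi$, one can construct positive integers $m,n$ and weights $w\in\{\pm1\}^{E_n}$ with the following properties.*

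(a) *For every $y\in\{0,1\}^N$ there is a vertex $x$ of $\mathcal C_n$ with $w^{\mathrm T}x=w(E_n)+4m\,\varphi(y)$.*

(b) *For every $x\in\mathcal Q_n$ there is an $H$-admissible map $\mu$ with $\mu(y_j)\le1$ for all $j$ and $w^{\mathrm T}x\ge w(E_n)+4m\,\mu(\varphi)$.*

**Proof.** Put $k:=N+1$ and $y_N:=0$. For $0\le u<v\le N$ let $\delta_{uv}:=(y_u-y_v)^2$. We have $y_j=\delta_{jN}$ and $2y_iy_j=\delta_{iN}+\delta_{jN}-\delta_{ij}$. Hence the $\delta_{uv}$ form a basis of $\mathcal F_N$, and

$$2\varphi=\sum_{u<v}c_{uv}\delta_{uv}$$

with integers $c_{uv}$. Let $W:=\max\{1,\max|c_{uv}|\}$, and let $m=4^s$ be the least power of $4$ with $m\ge\max\{NH+1,\,16k^2W\}$.

Let $\Gamma:=\mathbb F_2^{2s}$. A function $\tau$ on $\Gamma$ has an expansion $\tau=\sum_\chi\hat\tau(\chi)\chi$ in the $m$ characters $\chi:\Gamma\to\{\pm1\}$. The function $(-1)^{a_1a_2+\cdots+a_{2s-1}a_{2s}}$ has all its coefficients equal to $\pm1/\sqrt m$, and its values sum to $\sqrt m$. By changing the signs of $|c_{uv}-\sqrt m/2|$ of its values we obtain $\tau_{uv}:\Gamma\to\{\pm1\}$ with

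$$\sum_{a\in\Gamma}\tau_{uv}(a)=2c_{uv},\qquad |\hat\tau_{uv}(\chi)|\le\frac{2\sqrt m+2W}{m}\le\frac1k\quad\text{for all }\chi.\tag{3.5}$$

Let $n:=km$ and $V_n:=\{0,\dots,N\}\times\Gamma$. We call $\{u\}\times\Gamma$ *block $u$*. Edges inside a block get weight $-1$. For $u<v$, the edge joining $(u,a)$ and $(v,a')$ gets weight $-\tau_{uv}(a+a')$. Note that $w^{\mathrm T}x-w(E_n)=-w^{\mathrm T}d$.

For (a), put block $u$ into class $y_u$. The edges between blocks $u$ and $v$ have total weight $-2mc_{uv}$. Therefore $-w^{\mathrm T}d=2m\sum c_{uv}\delta_{uv}(y)=4m\varphi(y)$.

For (b), let $x\in\mathcal Q_n$. Define $\mu$ by letting $\mu(\delta_{uv})$ be the average of $d$ over the edges between blocks $u$ and $v$. In particular $\mu(y_j)\le1$.

*Claim 1. The map $\mu$ is $H$-admissible.*

*Proof.* Let $\ell=\sum_{j<N}b_jy_j$ with integers $|b_j|\le H$, and put $b_N:=1-\sum_{j<N}b_j$. Evaluation at any 0/1 point shows that

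$$\ell-\ell^2=\sum_{u<v}b_ub_v\delta_{uv}.$$

Since $|b_u|\le m$, we can choose a uniformly random set of $|b_u|$ nodes in each block $u$, independently for different blocks. Give these nodes the sign of $b_u$, and give all other nodes the value $0$. The resulting vector has sum $1$, so (3.2) applies to it. Edges inside blocks contribute nonnegative terms to (3.2). The expected contribution of the other edges is $\sum_{u<v}b_ub_v\mu(\delta_{uv})$. Hence $\mu(\ell-\ell^2)\le0$. The same holds for $-\ell$, which proves Claim 1.

Let $I_u$ be the sum of $d$ over the edges inside block $u$.

*Claim 2. The edges between blocks $u$ and $v$ contribute at least $2mc_{uv}\mu(\delta_{uv})-(I_u+I_v)/k$ to $-w^{\mathrm T}d$.*

*Proof.* Let $D_{uv}$ be the $\Gamma\times\Gamma$ matrix of the values of $d$ between the two blocks. Define $D_{uu}$ and $D_{vv}$ in the same way, with zero diagonal. A character $\chi\ne\mathbf 1$ has sum $0$. Applying (3.2) to the vectors that equal $\chi$ on block $u$, $\pm\chi$ on block $v$ and $0$ elsewhere, we get

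$$2|\chi^{\mathrm T}D_{uv}\chi|\le-\chi^{\mathrm T}D_{uu}\chi-\chi^{\mathrm T}D_{vv}\chi.$$

By orthogonality, $\sum_\chi\chi^{\mathrm T}D_{uu}\chi=m\operatorname{tr}D_{uu}=0$, and the term with $\chi=\mathbf 1$ equals $2I_u$. Thus

$$\sum_{\chi\ne\mathbf 1}|\chi^{\mathrm T}D_{uv}\chi|\le I_u+I_v.$$

The contribution to be estimated is $\sum_\chi\hat\tau_{uv}(\chi)\,\chi^{\mathrm T}D_{uv}\chi$. Its term with $\chi=\mathbf 1$ is $2mc_{uv}\mu(\delta_{uv})$, so (3.5) gives Claim 2.

The edges inside blocks contribute $\sum_uI_u$, and each block lies in $k-1$ pairs. Since $I_u\ge0$, Claim 2 yields $-w^{\mathrm T}d\ge2m\sum c_{uv}\mu(\delta_{uv})=4m\,\mu(\varphi)$. □

## 4. Exact separation

We first dispose of (S1). The hard points lie in the usual semidefinite relaxation and satisfy the other infinite classes of facets found in [14].

**Theorem 4.1.** *It is strongly $\mathcal{NP}$-complete to decide whether a rational point $x\in[0,1]^{E_n}$ violates a 2-partition inequality. This remains true if $X$ is positive semidefinite and $x$ satisfies all triangle inequalities and all facet-defining 2-chorded cycle, path and even wheel inequalities.*

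**Proof.** Membership in $\mathcal{NP}$ is clear. We reduce from exact cover by 3-sets [10]. An instance consists of a set $U$ of $3k$ elements, $k\ge1$, and triples $C_1,\dots,C_m\subseteq U$. The question is whether $k$ of the triples partition $U$.

Let $J$ consist of the indices $0,1,\dots,m$, a further index $*$, and $k+1$ *dummy* indices. On $\mathbb R^J$ define

$$g(s):=\sum_{j=1}^ms_j^2+(k+1)\Big[s_0^2+(s_*-2s_0)^2+\sum_{u\in U}\Big(\sum_{j:\,u\in C_j}s_j-s_*\Big)^2\Big].$$

Let $g_j$ be the value of $g$ at the unit vector $e^j$. In particular $g_0=5(k+1)$.

*Claim. Let $s\in\mathbb Z^J$ satisfy $s\equiv e^j \pmod 2$ and $g(s)<g_j$. Then an exact cover exists, and $\sum_i|s_i|\ge2k+3$.*

*Proof.* Suppose that $j\ne0$. Each linear form that is squared in $g$ has coefficient $0$ or $\pm1$ at $j$. In the latter case its value at $s$ is odd. So $g(s)\ge g_j$, a contradiction.

Hence $j=0$, and we may assume $s_0>0$. If $s_0\ge3$, then $g(s)\ge9(k+1)>g_0$. So $s_0=1$. Writing $s_i=2y_i$ for $i\neq0$, we find

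$$\frac{g(s)-g_0}{4}=\sum_{i=1}^my_i^2+(k+1)\Big[(y_*-1)^2+\sum_{u\in U}\Big(\sum_{i:\,u\in C_i}y_i-y_*\Big)^2-1\Big].\tag{4.1}$$

This is negative only if $y_*=1$, $\sum_{i:u\in C_i}y_i=1$ for all $u$, and $\sum_{i=1}^my_i^2\le k$. Summing over $u$ gives $\sum_{i=1}^my_i=k$. Therefore $y_1,\dots,y_m\in\{0,1\}$, and these numbers describe an exact cover. The claim follows.

We take two nodes $j^+,j^-$ for each $j\in J$. For a vector $b$ on the nodes, put $s_j:=b_{j^+}+b_{j^-}$ and $t_j:=b_{j^+}-b_{j^-}$. With $K:=2\max_jg_j$, define a symmetric matrix $Z$ by

$$b^{\mathrm T}Zb=\sum_{j\in J}\Big(1-\frac{g_j}K\Big)t_j^2+\frac{g(s)}K.$$

This matrix is positive semidefinite and has unit diagonal, so its entries lie in $[-1,1]$. They are multiples of $1/K$, and $K=O(k^2)$. Set $x_{uv}:=(5+Z_{uv})/6$. Then $x\in[\frac23,1]^{E_n}$ and

$$b^{\mathrm T}Xb=\tfrac56\sigma(b)^2+\tfrac16b^{\mathrm T}Zb.$$

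Thus $X$ is positive semidefinite. Moreover, an integer vector $b$ violates (3.1) if and only if $|\sigma(b)|=1$ and $b^{\mathrm T}Zb<1$.

Let $b$ be such a vector. The integer $\sum t_j^2$ is odd because $\sigma(b)$ is odd. It is less than $2$ because $1-g_j/K\ge\frac12$. Hence $t=\pm e^j$ for some $j$. It follows that $s\equiv e^j\pmod2$ and

$$b^{\mathrm T}Zb=1+(g(s)-g_j)/K.$$

By the claim an exact cover exists. The claim also gives $\sum_v|b_v|\ge5$, so no triangle inequality is violated.

Conversely, suppose that an exact cover exists. Let $T$ consist of $0^+$, $*^+$, $*^-$ and both nodes of each triple in the cover. Let $S$ consist of all dummy nodes. Then $|T|=2k+3=|S|+1$, and (4.1) gives $b^{\mathrm T}Zb=1-4/K$. So (2.1) is violated.

It remains to check the inequalities of [14, Section 5]. Each facet-defining one has some number $p$ of coefficients $+1$, equally many coefficients $-1$, and no other nonzero coefficients. Its right-hand side is $(p-1)/2$ with $p\geq5$ for cycles, and $p/3$ for paths and wheels. On $[\frac23,1]^{E_n}$ its left-hand side is at most $p/3$. □

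**Remark 4.2.** The proof allowed arbitrary integer vectors $b$. Separation is therefore strongly $\mathcal{NP}$-hard for every class of inequalities (3.1), with $b$ integral, that includes the pure hypermetric ones. This covers the class of all hypermetric inequalities, given by $\sigma(b)=1$, whose complexity is recorded as open in [8].

## 5. Clique partitioning instances from lattices

The argument of Section 4 says nothing about (S2), since it does not place the point $x$ in $\mathcal C_n$ when no exact cover exists. We now construct objective functions for which the relaxation $\mathcal Q_n$ gives the exact optimum value, and for which this value decides (CV).

We need the following facts about Gaussian measures. Part (a) follows from Lemma 1.3 of [3]. Parts (b) and (c) follow from Lemma 1.5 of [3], using $\sqrt{2\pi e}\,e^{-\pi}<0.18$ and, for (c), the Poisson summation formula.

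**Lemma 5.1** (Banaszczyk). *Let $L\subseteq\mathbb R^r$ be a lattice and $s>0$. Choose $v\in L^*$ with probability proportional to $\exp(-\pi s^2\|v\|^2)$. Then:*

(a) $\mathbb E\,(a^{\mathrm T}v)^2\le\|a\|^2/(2\pi s^2)$ *for every $a\in\mathbb R^r$.*

(b) $\Pr(\|v\|>\sqrt r/s)\le0.18^r$.

(c) *If $\operatorname{dist}(t,L)>s\sqrt r$, then $\mathbb E\cos(2\pi v^{\mathrm T}t)\le2\cdot0.18^r$.* □

**Theorem 5.2.** *From an instance of* (CV) *one can construct in polynomial time weights $w\in\{\pm1\}^{E_n}$ and an integer $\Delta\ge2$ such that*

$$\min_{x\in\mathcal C_n}w^{\mathrm T}x=\min_{x\in\mathcal P_n}w^{\mathrm T}x=\min_{x\in\mathcal Q_n}w^{\mathrm T}x=\begin{cases}w(E_n)-\Delta&\text{in the close case,}\\ w(E_n)&\text{in the far case.}\end{cases}$$

**Proof.** Let $L:=B\mathbb Z^r$. We build a system of equations with small coefficients that has a 0/1 solution in the close case. We then show that (3.3) refutes the system in the far case.

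(a) *Construction.* Let $f_1,\dots,f_{h-1}$ be all vectors that are $\pm2^l$ times a coordinate unit vector of $\mathbb R^r$, where $1\le2^l\le\rho$. Put $f_0:=-t$. Note that $h>r$.

Let $g_1,\dots,g_p\in L^*$ be all vectors that are $2^l$ times a row of $B^{-1}$, where $1\le2^l\le r\max|B_{ij}|$. Call $v\in L^*$ *short* if $\|v\|\le\sqrt r/\rho$. The coordinates of $v$ with respect to the rows of $B^{-1}$ are the entries of $B^{\mathrm T}v$. For short $v$ these are integers of absolute value at most $r\max|B_{ij}|$. By binary expansion, every short $v$ can therefore be written as

$$v=\sum_{i=1}^p\varepsilon_ig_i\qquad\text{with }\varepsilon_i\in\{0,\pm1\}.\tag{5.1}$$

Let $\gamma_{ia}\in[0,1)$ be the fractional part of $g_i^{\mathrm T}f_a$. Define

$$q:=2500\,ph^3,\qquad\alpha_{ia}:=\lfloor q\gamma_{ia}\rfloor\quad(0\le a<h),\qquad\beta_a:=\lfloor h\|f_a\|^2/\rho^2\rfloor\quad(1\le a<h).$$

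We use $N:=(2p+2)h$ binary variables. The first $h$ of them, $y_0,\dots,y_{h-1}$, correspond to the vectors $f_a$. The others are divided into $2p+1$ groups of size $h$, whose sums we denote by $u_0,\dots,u_p$ and $z_1,\dots,z_p$. Consider the linear forms

$$R_0:=\sum_{a=1}^{h-1}\beta_ay_a+u_0-hy_0,\qquad R_i:=\sum_{a=0}^{h-1}\alpha_{ia}y_a+u_i-qz_i\quad(1\le i\le p).$$

Their coefficients are integers of absolute value at most $q$. Finally, set

$$\Pi:=\sum_{i=0}^pR_i^2+q\sum_{j=1}^{N-1}y_j(1-y_0),\qquad\varphi:=\Pi-y_0.\tag{5.2}$$

The numbers $N$ and $q$ and the coefficients of $\varphi$ are bounded by a polynomial in the input length. Apply Theorem 3.1 to $\varphi$ with $H:=2q$. This gives $m$, $n$ and $w$, and we put $\Delta:=4m$.

For the rest of the proof, "admissible" means $2q$-admissible. By (3.3) and (3.4), an admissible map is nonnegative on each summand of $\Pi$.

(b) *The close case.* For the maps $\mu$ of Theorem 3.1(b) we have $\mu(\varphi)\ge-\mu(y_0)\ge-1$. Hence $w^{\mathrm T}x\ge w(E_n)-\Delta$ on $\mathcal Q_n$. By Theorem 3.1(a), it suffices to find a 0/1 point with $y_0=1$ and $\Pi=0$.

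Choose $e\in\mathbb Z^r$ with $e-t\in L$ and $\|e\|\le\rho$. Expand the absolute value of each coordinate of $e$ in binary. This gives $y_1,\dots,y_{h-1}\in\{0,1\}$ with

$$e=\sum_{a=1}^{h-1}y_af_a,\qquad\sum_{a=1}^{h-1}y_a\|f_a\|^2\le\|e\|^2\le\rho^2.$$

Put $y_0:=1$. Then $u_0:=h-\sum\beta_ay_a$ is an integer in $[0,h]$. Since $\sum_{a=0}^{h-1}y_af_a\in L$ and $g_i\in L^*$, the number $z_i:=\sum_a\gamma_{ia}y_a$ is an integer in $[0,h]$. So is

$$u_i:=qz_i-\sum_a\alpha_{ia}y_a=\sum_a(q\gamma_{ia}-\alpha_{ia})y_a.$$

We can thus set the remaining variables to realize these sums, and then $\Pi=0$.

(c) *The far case.* The partition with one class has weight $w(E_n)$. By Theorem 3.1(b), it suffices to prove that $\mu(\varphi)\ge0$ for every admissible $\mu$. Suppose that this fails. After scaling we have

$$\mu(y_0)=1>\mu(\Pi).$$

In particular,

$$\mu(R_i^2)\le1\quad(0\le i\le p),\qquad\sum_{j\ge1}\mu(y_j(1-y_0))\le1/q.\tag{5.3}$$

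By (3.4), $\mu(y_j)=\mu(y_jy_0)+\mu(y_j(1-y_0))\le2$.

Call the forms $y_j$ and $R_i$ *atoms*. For atoms $A$ and $A'$, condition (3.3) applies to $A$ and to $A\pm A'$. It gives

$$|\mu(A)|\le\mu(A^2)\le2,\qquad|\mu(AA')|\le\tfrac12\big(\mu(A^2)+\mu(A'^2)\big)\le2.$$

Say that a real linear form has *size at most $\kappa$* if it is a linear combination of atoms whose coefficients have absolute values summing to at most $\kappa$. For forms $\xi,\xi'$ of sizes at most $\kappa,\kappa'$ we then have

$$|\mu(\xi)|\le2\kappa,\qquad|\mu(\xi\xi')|\le2\kappa\kappa'.\tag{5.4}$$

Define the symmetric $r\times r$ matrix

$$M:=\rho^{-2}\sum_{a,a'=1}^{h-1}\mu(y_ay_{a'})\,f_af_{a'}^{\mathrm T}.$$

It plays the role of $ee^{\mathrm T}/\rho^2$ for the vector $e$ of part (b). The next three claims make this precise.

*Claim 1.* $\operatorname{tr}M\le9$.

*Proof.* By (3.4), pairs with $f_a^{\mathrm T}f_{a'}\le0$ contribute at most $0$ to the trace. In every other pair the two vectors point in the same direction. For such a pair we bound $\mu(y_ay_{a'})$ by $\mu(y_a)$, where $f_a$ is the longer vector. If $\|f_a\|=2^l$, then $\mu(y_a)/\rho^2$ receives the total coefficient

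$$4^l+2\cdot2^l(2^l-1)\le3\|f_a\|^2.$$

Using $\mu(u_0)\ge0$ and $\mu(R_0)\le2$, we obtain

$$\operatorname{tr}M\le\frac3h\sum_{a=1}^{h-1}(\beta_a+1)\mu(y_a)\le\frac3h\big(\mu(R_0)+h+2(h-1)\big)\le9.$$

*Claim 2. The matrix $M':=M+\frac1rI$ is positive semidefinite.*

*Proof.* Let $\|v\|=1$ and $\xi:=\rho^{-1}\sum_{a=1}^{h-1}(v^{\mathrm T}f_a)y_a$, so that $v^{\mathrm T}Mv=\mu(\xi^2)$. The coefficients of $\xi$ lie in $[-1,1]$. Round them down to multiples of $1/q$ and call the result $\xi'$. Applying (3.3) to $q\xi'$ shows that $\mu(\xi'^2)\ge0$. The forms $\xi-\xi'$ and $\xi+\xi'$ have sizes at most $h/q$ and $2h$. By (5.4), $\mu(\xi^2)\ge-4h^2/q\ge-1/r$, which proves Claim 2.

For $v\in L^*$, let $\theta(v)\in(-\frac12,\frac12]$ be congruent to $v^{\mathrm T}f_0=-v^{\mathrm T}t$ modulo $1$.

*Claim 3. If $v$ is short, then $\theta(v)^2\le\rho^2v^{\mathrm T}Mv+\frac1{100}$.*

*Proof.* Write $\theta:=\theta(v)$, and take the $\varepsilon_i$ from (5.1). Define

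$$\xi:=\theta y_0+\sum_{a=1}^{h-1}(v^{\mathrm T}f_a)y_a,\qquad\eta:=\sum_{i=1}^p\varepsilon_i\Big(z_i-\sum_{a=0}^{h-1}\gamma_{ia}y_a\Big),\qquad\ell:=\xi+\eta.$$

The coefficients of $\xi$ have absolute value at most $\sqrt r\le h$, so $\xi$ has size at most $h^2$. For $0\le a<h$, the coefficient of $y_a$ in $\ell$ is congruent modulo $1$ to

$$v^{\mathrm T}f_a-\sum_i\varepsilon_ig_i^{\mathrm T}f_a=0.$$

The other coefficients of $\ell$ are $0$ or $\pm1$. Thus $\ell$ has integer coefficients of absolute value at most $h+p\le q$. Since $|2\theta|\le1$, condition (3.3) gives

$$\mu(\ell^2)-2\theta\mu(\ell)\ge0.\tag{5.5}$$

The definition of $R_i$ shows that

$$z_i-\sum_a\gamma_{ia}y_a=\frac1q\Big(u_i-R_i-\sum_a(q\gamma_{ia}-\alpha_{ia})y_a\Big).$$

This form has size at most $(2h+1)/q$. Hence $\eta$ has size at most $\kappa:=3ph/q\le1$. By (5.4), replacing $\ell$ by $\xi$ changes the left-hand side of (5.5) by at most

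$$|\mu(\eta(2\xi+\eta))|+|\mu(\eta)|\le2\kappa(2h^2+1)+2\kappa\le24ph^3/q.$$

On the other hand, $\mu(y_0^2)=\mu(y_0)=1$ gives

$$\mu(\xi^2)-2\theta\mu(\xi)=\rho^2v^{\mathrm T}Mv-\theta^2-2\theta\sum_{a=1}^{h-1}(v^{\mathrm T}f_a)\,\mu(y_a(1-y_0)).$$

By (5.3), the last term has absolute value at most $h/q$. Altogether $\theta^2\le\rho^2v^{\mathrm T}Mv+25ph^3/q$, which is Claim 3.

Now choose $v\in L^*$ as in Lemma 5.1, with $s:=10\rho$. By Claims 1 and 2, $M'$ is positive semidefinite and has trace at most $10$. Applying Lemma 5.1(a) to its eigenvectors gives

$$\mathbb E\,\rho^2v^{\mathrm T}M'v\le\frac{10}{200\pi}<0.016.$$

Since $r\ge3$, Lemma 5.1(b) shows that $v$ fails to be short with probability less than $0.006$. In that event we use $\theta(v)^2\le\frac14$, and otherwise we use Claim 3. As $v^{\mathrm T}M'v\ge\max\{0,v^{\mathrm T}Mv\}$, it follows that

$$\mathbb E\,\theta(v)^2<0.016+0.01+0.0015<0.03.$$

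However, $\cos(2\pi\theta)\ge1-2\pi^2\theta^2$. Since we are in the far case, Lemma 5.1(c) yields

$$\mathbb E\,\theta(v)^2\ge\frac{1-0.012}{2\pi^2}>0.04.$$

This contradiction completes the proof. □

With weights $\pm1$, the CPP asks for an equivalence relation closest to one given reflexive and symmetric relation. This is the cluster editing problem, the simplest case of the aggregation problem that motivated [14].

**Corollary 5.3.** *If any one of the following tasks can be performed in polynomial time, then* (CV) *can be solved in polynomial time.*

(a) *Solve* (S2). *In particular, it suffices to separate any class of inequalities that are valid for $\mathcal P_n$, or only for $\mathcal C_n$, and imply the balanced 2-partition inequalities.*

(b) *For $w\in\{\pm1\}^{E_n}$, compute a lower bound on the optimum value of the CPP that is at least $\min\{w^{\mathrm T}x\mid x\in\mathcal Q_n\}$.*

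(c) *Compute the optimum value of the CPP for those $w\in\{\pm1\}^{E_n}$ for which it equals $\min\{w^{\mathrm T}x\mid x\in\mathcal Q_n\}$.*

**Proof.** Parts (b) and (c) are immediate from Theorem 5.2.

For (a), take $w$ from that theorem, put $\nu:=|E_n|$, and let

$$K:=\{x\in\mathcal C_n\mid w^{\mathrm T}x\le w(E_n)-1\}.$$

In the close case, let $x^*$ be an optimal vertex of $\mathcal C_n$. Since $\Delta\ge2$ and $w^{\mathrm T}x$ varies by at most $\nu$ on the unit cube, $K$ contains $x^*+\frac1\nu(\mathcal C_n-x^*)$. The polytope $\mathcal C_n$ is full-dimensional and has integral vertices. Hence the volume of $K$ is at least $\omega:=\nu^{-\nu}/\nu!$ in this case.

Run the central-cut ellipsoid method [12, Theorem 3.2.1] on $K$ with volume threshold $\omega/2$. It runs in oracle-polynomial time and queries points of polynomial encoding length. If every query is answered by an inequality separating the query point from $K$, it produces an ellipsoid of volume at most $\omega/2$ that contains $K$.

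We answer a query $x$ as follows. If $x$ violates a bound $0\le x_e\le1$ or the inequality $w^{\mathrm T}x\le w(E_n)-1$, we return that inequality. Otherwise we call the algorithm for (S2). If it supplies an inequality, we return it; this inequality is valid for $K$. If it asserts that $x\in\mathcal Q_n$, we stop and answer "close". This answer is correct, because in the far case $w^{\mathrm T}x\ge w(E_n)$ on all of $\mathcal Q_n$.

If we never stop in this way, then $K$ has volume less than $\omega$, and we correctly answer "far". □

## 6. Final remarks

There is a reason why Theorem 5.2 starts from a lattice problem. For an integer $k$, a partition certifies that the minimum over $\mathcal P_n$ is at most $k-1$. A basic dual solution, which uses at most $|E_n|$ inequalities, certifies that the minimum over $\mathcal Q_n$ is at least $k$. Thus any problem with a reduction as in Theorem 5.2 has short certificates for both answers. For an $\mathcal{NP}$-complete problem this would give $\mathcal{NP}=\text{co-}\mathcal{NP}$. Likewise, replacing $10\sqrt r$ by a factor $o(\sqrt r)$ would improve the theorem of Aharonov and Regev [1] that GapCVP with a factor $O(\sqrt r)$ lies in co-$\mathcal{NP}$.

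Corollary 5.3(a) does not depend on the form of the larger class. It applies to the clique-web inequalities [7, 8] and to the hypermetric and gap inequalities of the cut polytope [8]. It will also apply to any later generalization of the 2-partition inequalities. Since validity is required only for $\mathcal C_n$, it covers partitions into at most $k$ classes for every $k\ge2$.

The difficulty lies in a single rounding step. If $X$ is positive semidefinite, then the left-hand side of (2.1) is at most $\frac12(|S|+|T|)$. For $|T|=|S|+1$ this exceeds the correct right-hand side by $\frac12$. By Corollary 5.3, no relaxation that can be separated in polynomial time removes this excess for all such $S$ and $T$, unless (CV) is polynomially solvable.

The three classes of [14, Section 5] behave differently, by the standard argument for bounded treewidth. For $n\ge6$, introduce a probability distribution on the partitions of each set of six nodes. Require these distributions to agree on intersections and to have the edge marginals $x$. This is a linear program of polynomial size. Partitions sampled consistently along a tree decomposition of width at most five extend to one partition of all nodes. The program therefore implies every valid inequality whose support has treewidth at most five, which includes the 2-chorded cycle, path and even wheel inequalities. So, if (CV) is not polynomially solvable, the 2-partition inequalities are the only one of the four classes in Sections 4 and 5 of [14] without a polynomially separable superclass.

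Our reduction uses inequalities in which both $S$ and $T$ are large. It leaves open whether the inequalities with $|S|=1$ alone belong to a class of valid inequalities that can be separated in polynomial time.
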